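# The Limits of Regularized RankCentrality with Scarce Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized RankCentrality estimates the Bradley–Terry–Luce scores of $n$ items from $m$ comparisons. It multiplies the empirical Markov chain by a row-stochastic matrix $D$, chosen from item features, and returns the stationary distribution. We find the best accuracy that any $D$ can deliver when $m$ is at most a small constant times $n$. We assume that the features are evenly spread in $[0,1]^d$, that the scores are a positive function of the features with two bounded derivatives, and that pairs come from an unknown distribution within a constant factor of uniform. The optimal relative error is of order $m^{-2/(d+4)}$ for $d\le3$, $(\log m/m)^{1/4}$ for $d=4$, and $m^{-1/d}$ for $d\ge5$. The lower bound covers every $D$, reversible or not, and uses only $4d+1$ explicit score vectors. With $O(\log n)$ well-separated binary features, every $D$ needs $\Omega(n)$ comparisons to reach a small constant error on a problem where $O(\log\log n)$ suffice.

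## 1 Introduction

In this paper we ask how much a spectral ranking method can gain from item features. Consider a catalogue of products so large that most have never appeared in a comparison. Each product has a feature vector $x_i\in\mathbb R^d$, and we hope to estimate its quality from comparisons involving similar products.

We work in the Bradley–Terry–Luce (BTL) model. Item $i$ has a score $w_i>0$, and $j$ beats $i$ with probability $w_j/(w_i+w_j)$. RankCentrality estimates $w$ by the stationary distribution of a chain $\hat Q$ that moves from losers to winners. Varma, Jain and Gilbert (2020) proposed *Regularized RankCentrality*, which uses $\hat QD$ for a row-stochastic matrix $D$ of the user's choice. They asked how $D$ should be chosen, and found experimentally that a diffusion on the features can compete with methods that fit a scoring function. Their theorems require at least order $n\log n$ comparisons, and they left guarantees for diffusions open.

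The matrix $D$ has $n(n-1)$ free parameters. If $w$ is known, taking every row equal to $w$ gives zero error. One might therefore expect a good $D$ to exploit any strong prior knowledge. We show that a short list of candidates is already as hard for this algorithm as a full nonparametric class.

We make three contributions. All concern the estimation of scores, under an unknown sampling distribution within a constant factor of uniform.

1. For evenly spread features in $[0,1]^d$ and $m\le cn$, we prove that **every** regularizer has error at least of order
$$
r_m:=\begin{cases}m^{-2/(d+4)}&d\le3,\\ (\log m/m)^{1/4}&d=4,\\ m^{-1/d}&d\ge5\end{cases}
$$
on one of $4d+1$ fixed score vectors, each a polynomial of degree at most two in the features (Theorem 2).
2. For the same features we construct a diffusion regularizer with error $O(r_m)$ on all scores with two bounded derivatives and bounded range (Theorem 3). The lower bound is thus exact, including the logarithm at $d=4$.
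3. For well-separated binary features of dimension $O(\log n)$, we prove that no regularizer reaches a small constant error with $o(n)$ comparisons, even for log-linear scores (Theorem 1).

## 2 Related Works

RankCentrality is due to Negahban, Oh and Shah (2017), and the independent sampling model to Rajkumar and Agarwal (2014). Chen et al. (2019) proved optimal entrywise bounds on random graphs. Lee, Makur and Singh (2026) and Yang and Ma (2026) treat semi-random and general designs. These results use no features and need a connected comparison graph.

Chau, Cucuringu and Sejdinovic (2020) propose other spectral methods with covariates. Luo et al. (2026) prove nonparametric rates for a likelihood method, in a model that also has a free utility for each item. None of these papers bounds what is achievable over all regularizers.

Two classical ideas lie behind our rates. The first is that a positive operator which nearly reproduces $1$, $x$ and $x^2$ must be local (Korovkin, 1953). Relatedly, nonnegative kernel estimators cannot exploit more than two derivatives (Rosenblatt, 1956). This accounts for $m^{-2/(d+4)}$, but not for the slower rates when $d\ge4$.

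The second is that dimension four is critical for Laplacian smoothing in regression. Sadhanala, Wang and Tibshirani (2016) and Green, Balakrishnan and Tibshirani (2021) proved upper bounds on grids and neighborhood graphs that deteriorate there, and suggested that the estimator itself is at fault for $d\ge5$. We borrow their trace calculation for our upper bound. Their estimator is linear in the responses and uses a specified undirected graph. Ours is nonlinear in the data, and we optimize over all directed chains.

Nonlinearity matters because a chain perturbed at a few states can behave very differently at those states. Similar spikes occur in semi-supervised learning (Calder, Slepčev and Thorpe, 2020). To handle them we reveal the data along a random walk, a standard device for random directed graphs (Bordenave, Caputo and Salez, 2018).

## 3 Spectral Methods with a Regularizer

Distributions are row vectors, and $\sum_iw_i=1$. Each of $m$ independent comparisons draws a pair $\{i,j\}$ with unknown probability $\mu_{ij}$ and decides it by the BTL model. Write $l_k$ for the loser and $j_k$ for the winner of comparison $k$. The empirical chain is
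$$
\hat Q=I+\frac1m\sum_{k=1}^m e_{l_k}(e_{j_k}-e_{l_k})^T. \tag{1}
$$
Its mean $Q$ satisfies $wQ=w$ by detailed balance.

A *regularizer* is any row-stochastic $n\times n$ matrix $D$ fixed before the comparisons are seen. It may depend on $m$, the features and the class of candidate scores. The algorithm returns a distribution $\hat w$ with $\hat w\hat QD=\hat w$. If there are several, we charge it the largest error among them. For positive $D$ there is only one.

**Problem.** Determine the smallest worst-case error of $\hat w$ over all regularizers.

Let $x_i\in[0,1]^d$. For each coordinate $a$, and for $\phi(x)=x_a$ or $\phi(x)=x_a^2$, define
$$
w^{\phi,\pm}_i=\frac1n\Big(1\pm\frac{\phi(x_i)-\bar\phi}{2}\Big),\qquad \bar\phi=\frac1n\sum_i\phi(x_i).
$$
Let $\mathcal W$ consist of these vectors and the uniform vector $w^0$. To each $w\in\mathcal W$ attach the sampling distribution
$$
\mu^w_{ij}=\frac{w_i+w_j}{n-1}.
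$$
All these scores lie in $[\frac1{2n},\frac3{2n}]$. Hence $\mu^w_{\max}/\mu^w_{\min}\le3$ and $\|\hat w-w\|/\|w\|\ge\frac23\|\hat w-w\|_1$, where $\|\cdot\|$ is the Euclidean norm. Our $\ell_1$ lower bounds therefore apply to the relative error studied by Varma et al.

These instances are statistically easy. Under $(w,\mu^w)$ the winners are i.i.d. with law $w$. The minimum distance estimate over $\mathcal W$ then has expected $\ell_1$ error $O(\sqrt{\log|\mathcal W|/m})$ (Devroye and Lugosi, 2001).

### 3.1 Warm-up: Many Binary Features

For binary features, $\mathcal W$ has at most $2d+1$ elements, each of the form $w_i\propto\exp(\theta x_{ia})$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that $x_1,\dots,x_n\in\{0,1\}^d$ differ pairwise in at least $d/4$ coordinates, and that $1\le m\le cn$. For every regularizer there is $w\in\mathcal W$ such that, under $(w,\mu^w)$,*
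$$\mathbb P(\|\hat w-w\|_1\ge c)\ge c.$$

The proof is in Appendix B. Such features exist with $d=\lceil16\log n\rceil$, by Hoeffding's inequality for random binary vectors. On them, the minimum distance estimate reaches any fixed accuracy with $O(\log\log n)$ comparisons, while Regularized RankCentrality needs $\Omega(n)$.

## 4 The Best Regularizer in Fixed Dimension

Fix $d\ge1$ and $A\ge3$. Unless stated otherwise, the positive constants $c,C,m_0$ depend only on $d$ and $A$. Call the features *evenly spread* if
$$
W_2\Big(\frac1n\sum_i\delta_{x_i},\ \mathrm{Unif}[0,1]^d\Big)\le Ar_m, \tag{2}
$$
where $W_2$ is the quadratic Wasserstein distance. For $m\le n$ and a suitable $A=A(d)$, regular grids satisfy (2). So do i.i.d. uniform features with probability at least $0.99$, by the classical optimal matching bounds (see Ledoux, 2019).

### 4.1 A Lower Bound for Every Regularizer

**Theorem 2.** *Suppose that (2) holds and $m_0\le m\le cn$. For every regularizer there is $w\in\mathcal W$ such that, under $(w,\mu^w)$,*
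$$\mathbb P(\|\hat w-w\|_1\ge c\,r_m)\ge c.$$

*Proof outline.* The full proof is in Appendices A and B. We condition on the losers and kill the chain when it first uses a comparison. If the algorithm is accurate to within $\varepsilon$, a resolvent $U$ of the killed chain reproduces quadratics to within $O(\varepsilon)$.

Korovkin's argument shows that $U$ typically moves points by $O(\sqrt\varepsilon)$. The resolvent identity gives more: $U$ keeps mass at least of order $\rho^2/\varepsilon$ within distance $\rho$, at every scale $\varepsilon\lesssim\rho\le\sqrt\varepsilon$. Each observed winner therefore leaves a detectable peak in the output. The largest scale determines the error when $d\le3$, and the smallest when $d\ge5$. When $d=4$, all scales contribute equally. ∎

### 4.2 Block Diffusion Regularization

Let $N=\lfloor\kappa/r_m\rfloor$ and $K=N^d$, for a small constant $\kappa=\kappa(d,A)\le1/2$. Divide the cube into $K$ equal cells with centers $c_z$, indexed by $z\in\{0,\dots,N-1\}^d$. Assign each item to a block $z(i)$ so as to minimize $\sum_i\|x_i-c_{z(i)}\|^2$, subject to every block having $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$ items. Let $J$ be the $n\times K$ indicator matrix of this assignment.

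Let $L$ be the Laplacian of the grid of blocks, where the edge from $z$ to $z+e_a$ has weight
$$
(z_a+1)(N-1-z_a)+N^{3/2}. \tag{3}
$$
The first term slows the diffusion near the boundary, which controls the bias there. The second prevents any one block from trapping the walk. Define
$$
D_\star=J\Big(J^TJ+\frac{L}{NK}\Big)^{-1}J^T. \tag{4}
$$
The matrix being inverted is irreducible and strictly diagonally dominant, with nonpositive off-diagonal entries. It maps $\mathbf 1$ to $J^T\mathbf 1$. So $D_\star$ is positive, symmetric and row-stochastic.

We also consider an error that gives separate weight to the observed losers:
$$
\mathrm{err}(\hat w)=\|\hat w-w\|_1+\frac nm\sum_{k=1}^m|\hat w_{l_k}-w_{l_k}|.
$$

**Theorem 3.** *Suppose that (2) holds, $m_0\le m\le n$ and $\mu_{\max}/\mu_{\min}\le A$. Let $w_i\propto F(x_i)$, where $F\in C^2([0,1]^d)$ takes values in $[1/A,A]$ and has first and second partial derivatives bounded by $A$. With $D=D_\star$,*
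$$
\mathbb E\frac{\|\hat w-w\|^2}{\|w\|^2}\le Cr_m^2\qquad\text{and}\qquad \mathbb E\,\mathrm{err}(\hat w)\le Cr_m .
$$

The proof is in Appendix C. This class contains the instances of Theorem 2. For $m_0\le m\le cn$, the optimal error over all regularizers is therefore $\Theta(r_m)$ on **every** class of instances lying between the two. When $d\le3$, this is the usual nonparametric rate for two derivatives. When $d\ge4$, it is slower.

### 4.3 Exactly Uniform Sampling

Theorem 2 uses the fact that $\mu$ is unknown. If $\mu$ is known to be uniform, the same rate is optimal for $\mathrm{err}$.

**Theorem 4.** *Suppose that (2) holds, $m_0\le m\le n$ and $\mu$ is uniform. Every regularizer satisfies $\max_{w\in\mathcal W}\mathbb E\,\mathrm{err}(\hat w)\ge c\,r_m$.*

The proof is in Appendix B. Since $\mathrm{err}(\hat w)\le\frac52\max_i|\hat w_i/w_i-1|$ on $\mathcal W$, this lower bound also holds for the entrywise relative error.

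## 5 Conclusion

For evenly spread features and an unknown, nearly uniform sampling distribution, we found the exact accuracy of the best regularizer in the scarce regime. A well-chosen diffusion exploits two derivatives, and no regularizer does better even on a short list of quadratic scores. We have not determined the best $\ell_1$ error alone when $\mu$ is known to be uniform. Our lower bounds also leave open the accuracy of the induced ordering, and of estimators that post-process $\hat w$.

# Appendices

We write $r=r_m$, and matrix norms are spectral norms. Whenever we assume (2), we also take $m\ge m_0$, so that $r$ is as small as needed.

## A Bias and Noise of Resolvents

A *resolvent* is a matrix
$$
U=(I+\tau(I-T))^{-1}=\frac1{1+\tau}\sum_{s\ge0}\Big(\frac{\tau}{1+\tau}\Big)^sT^s,
$$
where $\tau\ge0$ and $T$ is substochastic (nonnegative, with row sums at most one). Then $U$ is substochastic with positive diagonal. Define
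$$
U[\psi]=\frac1n\sum_{j,i}U_{ji}\psi(j,i),\qquad v_i=\sum_jU_{ji},\qquad y_i=\frac1{v_i}\sum_jU_{ji}x_j .
$$

**Lemma 5.** *Assume (2). There is a set $\mathcal G$ of at least $0.99n$ items such that every ball of radius $\rho\ge r$ contains the features of at most $Cn\rho^d$ items of $\mathcal G$. Also, $\|w^{\phi,+}-w^{\phi,-}\|_1\ge c$ for each $\phi$.*

*Proof.* Couple a uniform item $i$ with a uniform point $\zeta$ of the cube so that $\mathbb E\|x_i-\zeta\|^2\le A^2r^2$. Let $\mathcal G$ be the set of $j$ with $\mathbb E[\|x_i-\zeta\|^2\mid i=j]\le100A^2r^2$. Markov's inequality gives $|\mathcal G|\ge0.99n$.

Given $i=j\in\mathcal G$, the point $\zeta$ is within $20Ar$ of $x_j$ with probability at least $3/4$. The count in a ball is thus at most $4n/3$ times the volume of a ball of radius $\rho+20Ar$.

Finally, $\|w^{\phi,+}-w^{\phi,-}\|_1=\frac1n\sum_j|\phi(x_j)-\bar\phi|$ is within $Cr$ of $\mathbb E|\phi(\zeta)-\mathbb E\phi(\zeta)|>0$. ∎

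**Lemma 6 (Korovkin's argument).** *Let $U$ be a resolvent and $\beta\in[0,1]$. Suppose that $\|wU-\beta w\|_1\le\delta$ for $w^0$ and for the vectors of $\mathcal W$ built from coordinate $a$. Then*
$$
\frac1n\sum_i|v_i-\beta|\le\delta,\qquad \frac1n\sum_iv_i|y_{ia}-x_{ia}|\le4\delta,\qquad U[(x_{ja}-x_{ia})^2]\le12\delta .
$$

*Proof.* The first bound is the hypothesis for $w^0$. The vector $(\phi(x_i)/n)_i$ equals $w^{\phi,+}-w^{\phi,-}+\bar\phi w^0$. By linearity and the first bound,
$$
\frac1n\sum_i\Big|\sum_jU_{ji}(\phi(x_j)-\phi(x_i))\Big|\le4\delta .
$$
Taking $\phi(x)=x_a$ gives the second bound. The third follows from $(s-t)^2=(s^2-t^2)-2t(s-t)$. ∎

The next lemma is the source of the transition at $d=4$. It does not require reversibility.

**Lemma 7 (Mass at every scale).** *Assume (2). Let $U$ be a resolvent with $U[1]\ge0.99$. Suppose that, for some $\beta\in[0,1]$, we have $\|wU-\beta w\|_1\le r$ for all $w\in\mathcal W$. There is a constant $C_1\ge1$ such that*
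$$
U\big[\mathbf 1\{j\in\mathcal G,\ \|x_j-x_i\|\le\rho\}\big]\ge c\rho^2/r\qquad\text{for all }C_1r\le\rho\le\sqrt r .
$$

*Proof.* For $0<t\le0.01$, let $U_t=(I+t\tau(I-T))^{-1}$. This resolvent commutes with $U$. Since $U_t^{-1}=tU^{-1}+(1-t)I$,
$$
U=tU_t+(1-t)UU_t. \tag{5}
$$
Put $V_i=\sum_jU_{ji}\|x_j-y_i\|^2$. The weighted mean $y_i$ minimizes this sum, so Lemma 6 gives $\frac1n\sum_iV_i\le Cr$. By (5) and the variance decomposition,
$$
V_i\ge(1-t)\sum_k(U_t)_{ki}\big(V_k+v_k\|y_k-y_i\|^2\big).
$$
Let $h=U\mathbf 1$. Identity (5) also gives $(1-t)U_th\ge h-t\mathbf 1$. Multiply the last display by $h_i/n$, sum over $i$, and cancel $\frac1n\sum_ih_iV_i$. We obtain
$$
\sum_{k,i}\Gamma_{ki}\,h_i\|y_k-y_i\|^2\le\frac tn\sum_kV_k\le Ctr,\qquad \Gamma_{ki}:=\frac{1-t}{n}v_k(U_t)_{ki}. \tag{6}
$$
The measure $\Gamma$ has total mass $U[1]-tU_t[1]\ge0.98$. Both of its marginals are at most $v/n$, the first because $U_t$ is substochastic and the second by (5).

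Call $i$ *bad* if $i\notin\mathcal G$, or $h_i<1/2$, or $v_i>2$, or $\|y_i-x_i\|>C'r$. The first three conditions hold on fractions at most $0.01$, $0.02$ and $r$ of the items. By Lemma 6, their union has $v/n$-mass at most $0.03+2r\le0.05$. For large $C'$, Lemma 6 and Markov's inequality bound the $v/n$-mass of the fourth by $0.01$.

Pairs with no bad endpoint therefore have $\Gamma$-mass at least $0.86$. By (6) and Markov's inequality, a subset of them of mass at least $1/2$ satisfies
$$\|x_k-x_i\|\le C_2(\sqrt{tr}+r),$$
for a constant $C_2\ge5$. On this subset $U_{ki}/n\ge t(U_t)_{ki}/n\ge t\Gamma_{ki}/2$, so its mass under $U[\cdot]$ is at least $t/4$. Take $C_1=2C_2$ and $t=\rho^2/(4C_2^2r)$. ∎

We now turn local mass into noise. Let $j_1,\dots,j_m$ be i.i.d. uniform on $[n]$. An *exploration* is a random pair $X\in[n]$, $\mathcal E\subseteq[m]$ such that, given $X$, $\mathcal E$ and $(j_k)_{k\in\mathcal E}$, the remaining $j_k$ are still i.i.d. uniform. Let $\nu$ be the conditional law of $X$ given $j_1,\dots,j_m$.

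**Lemma 8.** *Let $\theta\in[0,\infty)^m$ and $\psi:[n]^2\to[0,\infty)$. Put*
$$
\psi_1=\max_i\frac1n\sum_j\psi(j,i),\qquad \psi_2^2=\max_i\frac1n\sum_j\psi(j,i)^2,\qquad B=\|\theta\|\psi_2+\|\theta\|_\infty\|\psi\|_\infty .
$$
*Every exploration satisfies*
$$
4B\,\mathbb E\|\nu-w^0\|_1\ \ge\ \frac34\sum_k\theta_k\,\mathbb E\big[\psi(j_k,X);\,\mathcal E=\{k\}\big]-\psi_1\,\mathbb E\sum_{k\in\mathcal E}\theta_k .
$$

*Proof.* Let $Z_i=\sum_k\theta_k\psi(j_k,i)$, and let $g_i(s)$ be $s-\mathbb EZ_i$ clipped to $[-2B,2B]$. Define $Z'_i$ by resampling the $j_k$ with $k\in\mathcal E$. The resampled sequence is i.i.d. uniform and independent of $X$. Hence
$$
\mathbb Eg_X(Z_X)=\mathbb E\sum_i\nu_ig_i(Z_i),\qquad \mathbb Eg_X(Z'_X)=\sum_i\mathbb E\nu_i\,\mathbb Eg_i(Z_i).
$$
Each is within $2B\,\mathbb E\|\nu-w^0\|_1$ of $\frac1n\sum_i\mathbb Eg_i(Z_i)$. It remains to bound their difference from below.

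Let $Z^\circ=\sum_{k\notin\mathcal E}\theta_k\psi(j_k,X)$. Since $g_X$ is nondecreasing and 1-Lipschitz,
$$
g_X(Z_X)\ge g_X(Z^\circ),\qquad \mathbb E[g_X(Z'_X)-g_X(Z^\circ)]\le\psi_1\mathbb E\sum_{k\in\mathcal E}\theta_k .
$$
Condition on $\mathcal E=\{k\}$, $X$ and $j_k$. By Chebyshev's inequality, $Z^\circ$ is within $2\|\theta\|\psi_2$ of its conditional mean with probability at least $3/4$. That mean lies below the center of the clipping interval by at most $\|\theta\|_\infty\|\psi\|_\infty$, and $Z_X$ exceeds $Z^\circ$ by at most the same amount. On this event neither value is clipped, so $g_X(Z_X)-g_X(Z^\circ)=\theta_k\psi(j_k,X)$. Summing over $k$ proves the claim. ∎

**Proposition 9 (Bias or noise).** *Assume (2). Let $U$ be a resolvent with $U[1]\ge0.99$, and let $\alpha\in(0,1]$. Suppose that an exploration satisfies $\mathbb E|\mathcal E|\le2\alpha$ and*
$$
\sum_k\mathbb P(\mathcal E=\{k\},\,j_k=j,\,X=i)\ge\alpha U_{ji}/n\quad\text{for all }j,i.
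$$
*Then*
$$
\mathbb E\|\nu-w^0\|_1+\max_{w\in\mathcal W}\|wU-(wU\mathbf 1)w\|_1\ge c\alpha r .
$$

*Proof.* Let $\delta$ be the maximum in the display, and let $\beta=U[1]$. Since $w^{\phi,+}+w^{\phi,-}=2w^0$, we can write $w^{\phi,\pm}U\mathbf 1=\beta\pm\gamma$. The same identity gives $|\gamma|\,\|w^{\phi,+}-w^{\phi,-}\|_1\le4\delta$. By Lemma 5, $\|wU-\beta w\|_1\le C\delta$ on $\mathcal W$. If $C\delta\ge r$ we are done. Otherwise Lemma 7 applies.

Choose a set of scales $\mathcal R$ as follows:

- for $d\le3$, take $\mathcal R=\{\sqrt r\}$;
- for $d=4$, take all $2^sC_1r\le\sqrt r$ with integer $s\ge0$, so that $|\mathcal R|\asymp\log m$;
- for $d\ge5$, take $\mathcal R=\{C_1r\}$.

Define
$$
\psi(j,i)=\mathbf 1\{j\in\mathcal G\}\sum_{\rho\in\mathcal R}\rho^{-2}\,\mathbf 1\{\|x_j-x_i\|\le\rho\}.
$$
Lemma 7 gives $U[\psi]\ge c|\mathcal R|/r$. The sum defining $\psi$ is at most $4/3$ times its largest term, so Lemma 5 gives
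$$
\|\psi\|_\infty\le Cr^{-2},\qquad \psi_1\le C\sum_{\rho\in\mathcal R}\rho^{d-2}\le Cr^{-1/2},\qquad \psi_2^2\le C\sum_{\rho\in\mathcal R}\rho^{d-4}.
$$
In each of the three cases, the definition of $r$ yields $m\psi_2^2\le C|\mathcal R|^2r^{-4}$. Apply Lemma 8 with all $\theta_k=1$. Then $B\le C|\mathcal R|r^{-2}$, and
$$
4B\,\mathbb E\|\nu-w^0\|_1\ge\alpha\big(\tfrac34U[\psi]-2\psi_1\big)\ge c\alpha|\mathcal R|/r .
$$
Dividing by $4B$ finishes the proof. ∎

## B Lower Bounds for Regularized RankCentrality

We begin with two reductions for Theorems 1 and 2.

First, we may assume that $D$ is positive. For general $D$, apply the result to $(1-\eta)D+\eta\mathbf 1w^0$ and let $\eta\to0$. There are finitely many candidates and data sets. Along a subsequence, the bad candidate and the event of large error are therefore constant, and the outputs converge to stationary distributions of $\hat QD$.

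Second, under $(w,\mu^w)$ the pair $(l_k,j_k)$ equals $(l,j)$ with probability $w_j/(n-1)$ for $l\ne j$. Consider the *product model*, in which $l_k\sim w^0$ and $j_k\sim w$ are all independent, and $\hat Q$ is still given by (1). Conditioning on $l_k\ne j_k$ for all $k$ recovers the true model. Probabilities in the two models thus differ by at most $m/n$. It suffices to prove the theorems in the product model and then decrease $c$. In this model the law of the losers does not depend on $w$.

**The stopped walk.** Fix the losers. Until we say otherwise, all expectations are conditional on them. Let
$$T=D\,\mathrm{diag}\big(1-|\{k:l_k=i\}|/m\big)_{i\in[n]}.$$
All row sums of $T$ are less than one, because $D$ is positive. For its resolvent, $U[1]$ therefore goes continuously from $1$ to $0$ as $\tau$ goes from $0$ to $\infty$. Given $q\in(0,0.01]$, choose $\tau$ so that $U[1]=1-q$.

For $w\in\mathcal W$, start a walk from law $w$. In each round it stops with probability $1/(1+\tau)$. Otherwise it takes a step of $D$ and draws $k$ uniformly from $[m]$. If it is now at $l_k$, it jumps to $j_k$, and we say that it *uses* comparison $k$. A round without a stop is a step of $D\hat Q$. Moreover, $U_{ji}$ is the probability that a walk from $j$ stops at $i$ without using a comparison.

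Let $X$ be the stopping position and $\mathcal E$ the set of comparisons used. Let $\nu$ be the law of $X$ given the winners, and put $Y_w=\|\nu-w\|_1$.

The distribution $\pi=\hat w\hat Q$ is stationary for $D\hat Q$. Stochastic matrices contract $\ell_1$, and $\|w\hat Q-w\|_1\le3/n$. Hence
$$
\|\pi-w\|_1\le\|\hat w-w\|_1+\frac3n,\qquad Y_w\le2\|\pi-w\|_1\le2\|\hat w-w\|_1+\frac6n. \tag{7}
$$

Let $p^w_k$ be the probability that $k$ is the first comparison used. It does not depend on the winners. Put $q_w=\sum_kp_k^w=1-wU\mathbf 1$ and $p=p^{w^0}$. Since $w\le\frac32w^0$, we have $p^w\le\frac32p$ and $q_w\le\frac32q$. The vector $\nu-wU$ is nonnegative with mass $q_w$, so
$$
\|wU-w\|_1\le\mathbb EY_w+\tfrac32q. \tag{8}
$$

We may reveal each winner only when its comparison is first used. The walk then lands at a fresh sample from $w$, and with probability $1-q_w$ it stops before any further use. For $w=w^0$, it follows that $(X,\mathcal E)$ is an exploration, with
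$$
\mathbb E|\mathcal E|\le\frac q{1-q}\le2q,\qquad \mathbb P(\mathcal E=\{k\},\,j_k=j,\,X=i)\ge p_kU_{ji}/n. \tag{9}
$$

**Lemma 10 (Repeated comparisons).** *Let $\hat p_k=\mathbb P(k\in\mathcal E\mid j_1,\dots,j_m)$. For every $w\in\mathcal W$, each of*
$$
\Big\|\mathbb E\nu-\frac{wU}{1-q_w}\Big\|_1,\qquad \mathbb E\|\hat p\|^2,\qquad \mathrm{Var}(Y_w)
$$
*is at most $C\|p\|^2$, where $C$ is absolute.*

*Proof.* Run two walks one after the other, independently given the winners. Couple them with two *fresh* walks, which draw a new landing point from $w$ at every use. The two processes agree until some comparison is used for a second time, by either walk. Call this event $\mathrm{Rep}$.

Let $R$ be the total number of uses by the fresh walks. Then $\mathbb P(R=s)\le(s+1)q_w^s$. Given $R$, the comparisons used are i.i.d. with law $p^w/q_w$. Therefore
$$
\mathbb E[R+4;\mathrm{Rep}]\le\sum_{s\ge2}(s+4)(s+1)q_w^s\binom s2\frac{\|p^w\|^2}{q_w^2}\le C\|p\|^2 .
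$$
A fresh walk stops with law $wU/(1-q_w)$. Since $\mathbb P(\mathrm{Rep})\le C\|p\|^2$, the first bound follows.

Next, $\mathbb E\|\hat p\|^2$ is the expected number of comparisons used by both true walks. This number is zero outside $\mathrm{Rep}$. At most $R$ distinct comparisons are used before the first repeat. After it, each new comparison is the last one used by the current walk with probability at least $1/2$. So at most four more are used in conditional expectation, and the display gives the second bound.

Finally, changing $j_k$ affects the walk only if it uses $k$. It therefore changes $Y_w$ by at most $2\hat p_k$. The Efron–Stein inequality gives $\mathrm{Var}(Y_w)\le2\,\mathbb E\|\hat p\|^2$. ∎

**Proof of Theorem 1.** Take $q=1/1000$, and put
$$
\varepsilon=\mathbb EY_{w^0}+\frac1d\sum_a\big(\mathbb EY_{w^{x_a,+}}+\mathbb EY_{w^{x_a,-}}\big).
$$
We claim that $\varepsilon\ge q/32$, and may assume that $\varepsilon<q$. Apply (8) and Lemma 6 to each coordinate with $\beta=1$, and sum. This gives $U[\|x_j-x_i\|^2]\le36dq$. By separation, $U[\mathbf 1\{j=i\}]\ge1-145q\ge2/3$.

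Use Lemma 8 with $\psi=\mathbf 1\{j=i\}$ and all $\theta_k=1$. Here $\psi_1=1/n$ and $B\le2$. By (9), $8\varepsilon\ge q/2-2q/n$. This proves the claim, since $n\ge1/c$ is large.

Now average over the losers. Some $w\in\mathcal W$ has $\mathbb EY_w\ge q/96$. Since $Y_w\le2$, we get $\mathbb P(Y_w\ge q/192)\ge q/384$. The theorem follows from (7). ∎

**Proof of Theorem 2.** Fix the losers and put $\varepsilon=\max_{w\in\mathcal W}\mathbb EY_w$.

*Step 1: for a suitable constant $q$, we have $\varepsilon\ge\|p\|/16$.* If $\varepsilon\ge q$, this holds because $\|p\|\le q$. Otherwise (8) and Lemma 6 give $U[\|x_j-x_i\|^2]\le Cq$. Let
$$\psi(j,i)=\mathbf 1\{j\in\mathcal G,\ \|x_j-x_i\|\le q^{1/4}\}.$$
Then $U[\psi]\ge0.98-C\sqrt q$. Once $r\le q^{1/4}$, Lemma 5 gives $\psi_1\le Cq^{d/4}$.

Apply Lemma 8 with $\theta=p$, so that $B\le2\|p\|$. By Cauchy–Schwarz and Lemma 10, $\mathbb E\sum_{k\in\mathcal E}p_k=\mathbb E\langle p,\hat p\rangle\le C\|p\|^2$. With (9), we get
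$$
8\|p\|\varepsilon\ge\|p\|^2\Big(\tfrac34(0.98-C\sqrt q)-Cq^{d/4}\Big).
$$
The constants here do not depend on $q$. Fix $q$ so small that the bracket is at least $1/2$.

*Step 2: $\varepsilon\ge cr$.* By Lemma 10 and Step 1, every $w\in\mathcal W$ satisfies
$$\|wU-(wU\mathbf 1)w\|_1\le\varepsilon+C\|p\|^2\le C\varepsilon.$$
By (9), Proposition 9 applies with $\alpha=q$ and gives the claim.

*Step 3: constant probability.* For the $w$ attaining $\varepsilon$, Lemma 10 and Step 1 give $\mathbb EY_w^2\le C\varepsilon^2$. The Paley–Zygmund inequality gives $\mathbb P(Y_w\ge\varepsilon/2)\ge c$. Hence $\sum_{w\in\mathcal W}\mathbb P(Y_w\ge cr)\ge c$ for every sequence of losers.

Average over the losers and select the largest of the at most $4d+1$ terms. Since $1/n\le1/m=o(r)$, inequality (7) completes the proof. ∎

**Proof of Theorem 4.** We work in the true model with uniform $\mu$, without conditioning. Let $U=(I+n(I-D))^{-1}$, which is a stochastic resolvent. With $\pi=\hat w\hat Q$ we have $\pi D=\hat w$, and so
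$$
\pi(I-U)=n\pi(I-D)U=n\hat w(\hat Q-I)U.
$$
Put $\xi=nw(\hat Q-I)$. By (1) and the first bound in (7),
$$
\|w-wU-\xi U\|_1\le2\,\mathrm{err}(\hat w)+6/n .
$$
Let $\delta$ be the largest expectation of the right side over $\mathcal W$. Since $\mathbb E\xi=0$, Jensen's inequality gives $\|w-wU\|_1\le\delta$. Consequently $\mathbb E\|\xi U\|_1\le2\delta$.

Now take $w=w^0$, so that the winners are i.i.d. uniform. Choose $k$ uniformly, set $\mathcal E=\{k\}$, and draw $X$ from row $j_k$ of $U$. This exploration satisfies the hypotheses of Proposition 9 with $\alpha=1$.

Each loser is uniform on the items other than its winner. Hence
$$\mathbb E[\xi U\mid j_1,\dots,j_m]=\frac n{n-1}(\nu-w^0U),$$
and so $\mathbb E\|\nu-w^0\|_1\le3\delta$. Proposition 9 gives $4\delta\ge cr$. As $1/n=o(r)$, the theorem follows. ∎

## C Convergence of Block Diffusion RankCentrality

We assume the hypotheses of Theorem 3. Until $\kappa$ is fixed, the constants $c,C$ do not depend on it, although $m_0$ may.

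Since $r^{-d}\le m$, we have $K\le\kappa m\le n/2$. All block sizes therefore lie in $[n/(2K),2n/K]$.

The coupling in (2) gives a fractional assignment with mass $n/K$ in each block and mean squared cost at most $(Ar+\sqrt d/N)^2$. The assignment polytope with integer capacity bounds has integral vertices. As $r\le1/N$, our assignment satisfies $\frac1n\sum_i\|x_i-c_{z(i)}\|^2\le C/N^2$. For the column vectors $f=(F(x_i))_i$ and $u^*=(F(c_z))_z$, this gives
$$
\|Ju^*-f\|\le C\sqrt n/N. \tag{10}
$$

By (4), $\hat w$ is constant on blocks. Write $\hat w^T\propto Ju$, with $u\ge0$ and $\mathbf 1^Tu=\mathbf 1^Tu^*$. Stationarity says that $(J^TJ+L/(NK))u=J^T\hat Q^TJu$. Equivalently,
$$
(L/N+\hat G)u=0,\qquad \hat G=\frac Km\sum_k\big(e_{z(l_k)}-e_{z(j_k)}\big)e_{z(l_k)}^T. \tag{11}
$$
Define
$$G=\mathbb E\hat G,\qquad \Delta=\hat G-G,\qquad \Lambda=L/N+G,\qquad H=I+L/N.$$
For any two distinct blocks, a comparison has its loser in the first and its winner in the second with probability between $c/K^2$ and $C/K^2$. Thus $G$ has zero column sums, off-diagonal entries in $[-C/K,-c/K]$, and diagonal entries in $[c,C]$. In particular, $\|G\|\le C$.

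**Lemma 11 (Stability).** *If $\mathbf 1^Ty=0$, then $\|y\|\le C\|H^{-1}\Lambda y\|$.*

*Proof.* For small $c$, the matrix $\Lambda'=\Lambda-c(I-\mathbf 1\mathbf 1^T/K)$ has zero column sums and nonpositive off-diagonal entries. Since $\Lambda y=(cI+\Lambda')y$, diagonal dominance by columns gives $\|\Lambda y\|_1\ge c\|y\|_1$.

The symmetric matrix $L/N+\mathrm{diag}(G)$ has all eigenvalues at least $c$. Its entries differ from those of $\Lambda$ by at most $C/K$. Hence
$$
c\|y\|\le\|\Lambda y\|+CK^{-1/2}\|y\|_1\le C\|\Lambda y\|.
$$
Let $g=H^{-1}\Lambda y$. Then $\mathbf 1^Tg=0$ and $\Lambda(y-g)=(I-G)g$. Applying the last display to $y-g$ gives $\|y-g\|\le C\|g\|$, which proves the claim. ∎

**Lemma 12 (Bias).** *We have $\|\Lambda u^*\|\le C\sqrt K/N$.*

*Proof.* Consider the first term of (3). At $z_a=t$, the two edges in direction $a$ have weights $(t+1)(N-1-t)$ and $t(N-t)$. These are at most $N^2$, differ by at most $N$, and vanish when the edge is absent. By Taylor's theorem, they contribute $O(1)$ to each entry of $Lu^*$.

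The second term of (3) contributes $O(N^{-1/2})$ at interior blocks. It contributes $O(N^{1/2})$ at boundary blocks, of which there are at most $2dK/N$. Hence $\|Lu^*\|\le C\sqrt K$.

Since $wQ=w$, we have $Gu^*=KJ^T(I-Q)^T(Ju^*-f)$. The absolute row and column sums of $I-Q$ are at most $C/n$, and $\|J\|^2\le2n/K$. So (10) gives $\|Gu^*\|\le C\sqrt K/N$. ∎

**Lemma 13 (Variance).** *We have $\mathbb E\|H^{-1}\Delta u^*\|^2\le CKr^2$.*

*Proof.* By independence of the comparisons,
$$
\mathbb E\|H^{-1}\Delta u^*\|^2\le\frac{A^2K^2}{m}\,\mathbb E\|H^{-1}(e_{z(l_1)}-e_{z(j_1)})\|^2\le\frac{CK}m\operatorname{tr}H^{-2}.
$$
The path Laplacian with weights $(t+1)(N-1-t)$ is the classical difference operator of the discrete Chebyshev polynomials. It maps $t^s$ to $s(s+1)t^s$ plus terms of lower degree. Its eigenvalues are therefore $s(s+1)$ for $0\le s<N$. The second term of (3) only increases eigenvalues, so
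$$
\operatorname{tr}H^{-2}\le\sum_{s\in\{0,\dots,N-1\}^d}\Big(1+\frac{\|s\|^2}N\Big)^{-2}\le C\begin{cases}N^{d/2}&d\le3,\\N^2\log N&d=4,\\N^{d-2}&d\ge5.\end{cases}
$$
Since $N\le1/r$, each case is at most $Cmr^2$. ∎

For $d\ge5$ there are only constantly many comparisons per block, so the next bound must not lose a logarithm. We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite $K\times K$ matrices have norms at most $R$, and that their expectations sum to a matrix of norm at most $\lambda$. Then their sum has norm above $e^2\lambda$ with probability at most $Ke^{-\lambda/R}$.

**Lemma 14 (Perturbation).** *With probability at least $1-m^{-2}$, we have $\|H^{-1}\Delta\|\le C\sqrt\kappa$.*

*Proof.* For $g\in\mathbb R^K$, let $S(g)$ be the sum of its squared differences across grid edges. By (3), $g^THg\ge\|g\|^2+\sqrt N\,S(g)$. Averaging along a path of $s=\lceil N^{1/4}\rceil$ vertices that starts at $z$ gives
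$$
g_z^2\le\frac2s\|g\|^2+2sS(g)\le4N^{-1/4}g^THg .
$$
Therefore $\|H^{-1}e_z\|^2\le(H^{-1})_{zz}\le4N^{-1/4}$.

Temporarily let the number of comparisons be Poisson with mean $m$, keeping the factor $K/m$ in (11). The columns $b_z$ of $H^{-1}\Delta$ are then independent and centered, and
$$
\sum_z\mathbb E\,b_zb_z^T\preceq\frac Cm\,H^{-1}\sum_{z,z'}(e_z-e_{z'})(e_z-e_{z'})^TH^{-1}\preceq\frac{CK}mI\preceq C\kappa I .
$$
Let $\ell_z$ count the comparisons whose loser is in block $z$. It is Poisson with mean at most $Cm/K$, and $m/K\ge1$. So $\ell_z\le C(m/K)\log m$ with probability at least $1-m^{-4}$. On that event,
$$
\|b_z\|^2\le\Big(\frac Km(\ell_z+\mathbb E\ell_z)\Big)^2\cdot16N^{-1/4}\le R:=CN^{-1/4}\log^2m .
$$
Apply the matrix Chernoff inequality to $b_zb_z^T\mathbf 1\{\|b_z\|^2\le R\}$. Since $R$ decays polynomially in $m$, we get
$$\|H^{-1}\Delta\|^2=\Big\|\sum_zb_zb_z^T\Big\|\le C\kappa$$
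except with probability at most $m^{-3}$. Conditioning on exactly $m$ comparisons multiplies this probability by at most $e\sqrt m$. ∎

**Proof of Theorem 3.** Put $y=u-u^*$, so that $\mathbf 1^Ty=0$. By (11), $\Lambda y=-\Lambda u^*-\Delta u^*-\Delta y$. Lemma 11 gives
$$
\|y\|\le C\big(\|\Lambda u^*\|+\|H^{-1}\Delta u^*\|+\|H^{-1}\Delta\|\,\|y\|\big).
$$
Fix $\kappa$ so small that, on the event of Lemma 14, the last term contributes at most $\|y\|/2$. Outside that event we use $\|y\|\le\|u\|_1+\|u^*\|_1\le2AK$. Lemmas 12 and 13 now give
$$
\mathbb E\|y\|^2\le CKr^2+CK^2m^{-2}\le CKr^2 .
$$
By (10), $\mathbb E\|Ju-f\|^2\le Cnr^2$. The entries of $Ju$ and of $f$ each have sum between $cn$ and $Cn$, and $\|f\|\le A\sqrt n$. Normalizing the two vectors therefore gives $\|\hat w-w\|\le C\|Ju-f\|/n$. Thus $\mathbb E\|\hat w-w\|^2\le Cr^2/n$. Since $\|w\|^2\ge1/n$, this proves the first claim. It also gives $\mathbb E\|\hat w-w\|_1\le Cr$.

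For the remaining part of $\mathrm{err}$, let $\bar w$ be obtained by averaging $w$ within blocks. By orthogonality, both $\|\bar w-w\|$ and $\|\hat w-\bar w\|$ are at most $\|\hat w-w\|$. Each item is the loser of a given comparison with probability at most $C/n$, so
$$n\,\mathbb E|\bar w_{l_k}-w_{l_k}|\le C\|\bar w-w\|_1\le Cr.$$
Since $\hat w-\bar w$ is constant on blocks, Cauchy–Schwarz gives
$$
\frac nm\sum_k|\hat w_{l_k}-\bar w_{l_k}|\le\frac nm\Big(\sum_z\ell_z^2\Big)^{1/2}\sqrt{\frac{2K}n}\,\|\hat w-\bar w\| .
$$
Finally, $\mathbb E\sum_z\ell_z^2\le m+Cm^2/K\le Cm^2/K$. A second application of Cauchy–Schwarz bounds the expectation of the right side by $Cr$. ∎
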